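# k-Anonymization with an Asymptotically Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

A database is $k$-anonymized by generalizing its entries until every record coincides with at least $k-1$ others. Gionis and Tassa approximated the minimal loss of information within a factor of $2(1+\ln 2k)$, in time $O(n^{2k})$ for $n$ records. Their result holds for generalization by hierarchical clustering trees, under the suppression, tree and monotone entropy measures, and under the entropy measure when that measure is monotone. In the same setting we give a deterministic algorithm with ratio $\ln k+O(\ln\ln k)$. We also obtain the ratio $(1+o(1))\ln k$ in time $n^{o(k)}$ times a polynomial in the input size. The leading term is optimal: for every sufficiently large fixed $k$, approximation within $\ln k-O(\ln\ln k)$ is NP-hard, even for suppression in binary tables with an unrestricted number of attributes.

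## 1 Introduction

Suppose that a health authority wants to give researchers a table of prescriptions. Removing the names does not protect the patients, since a birth date, an occupation and a postal code may together single out one person. The authority can blur those attributes, for instance by publishing a decade instead of a birth date. Each such change makes the table less useful, so the authority would like to blur as little as its privacy requirement permits.

### 1.1 k-Anonymization

The requirement of $k$-anonymity, due to Samarati and Sweeney [Sam01, Swe02], is that each published record be identical, on the public attributes, to at least $k-1$ others. Meyerson and Williams [MW04] proved that minimizing the number of suppressed entries is NP-hard, and gave an $O(k\ln k)$-approximation for fixed $k$. Aggarwal et al. [AFK+05] obtained the ratio $O(k)$ in fully polynomial time. Gionis and Tassa [GT09] introduced three entropy-based measures of loss. Their main theorem [GT09, Theorem 6.6] gives the ratio $2(1+\ln 2k)$ in time $O(n^{2k})$.

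Park and Shim [PS07] and Kenig and Tassa [KT12] gave $O(\ln k)$-approximations that use frequent itemsets to reduce the running time in practice. Liang and Yuan [LY13] gave a polynomial-time algorithm for suppression whose ratio is the number of attributes. We know of no earlier guarantee for general tables with a leading term below $2\ln k$.

The earlier inapproximability results that we know of are APX-hardness results [BDD07, BW10, CPS10]. Chakaravarthy, Pandit and Sabharwal [CPS10] proved the explicit bound $6238/6237$, already for three attributes.

### 1.2 Our contribution

We determine the best polynomial-time approximation ratio for large fixed $k$, up to an additive $O(\ln\ln k)$, assuming $\mathrm P\ne\mathrm{NP}$.

Our algorithm makes the same assumptions as that of [GT09]. The permitted generalizations of each attribute form a tree, and the loss in an entry is a monotone function of the published subset. For $k\ge16$ and any integer $1\le b\le\ln k$, it achieves the ratio
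$$\ln k+O(b^3\ln\ln k)\qquad\text{in time}\qquad n^{k/b+O(\ln\ln k)}\cdot\mathrm{poly},$$
where poly denotes a fixed polynomial in the input size (Theorem 5.6). A constant $b$ gives the ratio $\ln k+O(\ln\ln k)$. The choice $b=\lfloor(\ln k)^{1/4}\rfloor$ gives $(1+o(1))\ln k$ in time $n^{o(k)}\cdot\mathrm{poly}$. Thus both the ratio and the running time of [GT09] are improved for large $k$. The hidden constants are large, and we claim no improvement for small $k$.

We also prove that the ratio $\ln k-O(\ln\ln k)$ is NP-hard to achieve for every sufficiently large fixed $k$ (Theorem 4.1). This holds for binary tables with an unrestricted number of attributes, under each of the measures of [MW04, AFK+05, GT09].

### 1.3 Organization of the paper

Sections 2 and 3 recall the model and the measures. Section 4 states the lower bound. Section 5 describes and analyzes the algorithm, and Section 6 lists open problems. The lower bound is proved in the appendix.

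## 2 Preliminaries

We use the model of [GT09]. A database $D$ consists of $n\ge k$ records in $A_1\times\cdots\times A_r$. Repeated records count as different members of $D$. We write $S+v$ for $S\cup\{v\}$, and throughout $L=\ln k$.

Each attribute has a collection $\overline A_j$ of permitted subsets of $A_j$. We assume that it is *proper*: it contains $A_j$ and all singletons, and any two of its members are nested or disjoint. Equivalently, it is a hierarchical clustering tree. *Suppression* is the case in which only $A_j$ and the singletons are permitted.

A *generalization* replaces each entry by a permitted subset that contains it. It is a *$k$-anonymization* if every resulting record occurs at least $k$ times.

## 3 Measures of loss of information

**Definition 3.1** *A measure is* admissible *if it charges $h_j(B)$ for each entry of attribute $j$ that is published as $B$, where $h_j$ vanishes on singletons and $h_j(B)\le h_j(B')$ whenever $B\subseteq B'$.*

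The number of suppressed entries [MW04] and the tree measure [AFK+05] are admissible. Let $X_j$ be the $j$th attribute of a random record. The monotone entropy measure of [GT09], with $h_j(B)=\Pr(X_j\in B)\,H(X_j\mid X_j\in B)$, is admissible. Their entropy measure, with $h_j(B)=H(X_j\mid X_j\in B)$, is admissible when it is monotone, as their theorem also assumes. We take the values $h_j(B)$ to be given as rationals. Approximating them within a factor $1+1/k$ does not affect our bounds.

The *non-uniform entropy measure* of [GT09] charges $-\log_2\Pr(X_j=a\mid X_j\in B)$ for replacing $a$ by $B$. It is not admissible in general, and only our lower bound applies to it.

For a nonempty $S\subseteq D$, let $d_j(S)$ be the value of $h_j$ on the smallest permitted subset that contains the $j$th entries of $S$. The *generalization cost* of $S$ is $d(S)=\sum_jd_j(S)$. These functions are monotone. Since intersecting permitted subsets are nested,
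$$S\cap T\ne\emptyset\quad\Longrightarrow\quad d_j(S\cup T)=\max\{d_j(S),d_j(T)\}\ \text{ and }\ d(S\cup T)\le d(S)+d(T); \tag{1}$$
see [GT09, Lemma 6.3]. Hence the union of a family with a connected intersection graph costs at most the sum of the costs of its members.

The problem is to partition $D$ into *clusters* of size at least $k$ so as to minimize the loss $\sum_C|C|\,d(C)$. We denote the minimum by $OPT$. By monotonicity, some optimal clustering has all its sizes in $[k,2k-1]$.

## 4 The hardness of approximating k-anonymity

**Theorem 4.1** *There are constants $c$ and $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to approximate optimal $k$-anonymization by suppression within $\ln k-c\ln\ln k$. This holds for binary tables in which each column has equally many zeros and ones. It therefore holds for the suppression, tree, entropy, monotone entropy and non-uniform entropy measures.*

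The last assertion follows because, in such a table, each of these measures charges exactly 1 for a suppressed entry.

Trevisan [Tre01], building on Feige [Fei98], proved the same bound for set cover with sets of size at most $k$. A set cover instance, however, prescribes which sets may be used. In a table every group of records is available, at a cost dictated by the columns, and we must rule out all unintended cheap groups.

We do so by placing the elements of a covering problem on the lines of a high-dimensional grid, and using subcubes as columns. The covering problem uses Feige's partition systems, and we thin it out by sampling, as Trevisan does. To transfer its soundness to the grid, we adapt the idea of replacing pseudorandom weights by constants, due to Green and Tao [GrT08] and Conlon, Fox and Zhao [CFZ15]. The proof is in the appendix.

## 5 Approximating optimal k-anonymity

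The analysis in [GT09] loses a factor of 2 because an output cluster may have $2k-1$ records while an optimal cluster may have only $k$. We avoid this by splitting the solution in two. One part is a family of *hubs*, which is cheap enough that constant factors do not matter. The other consists of small *pieces*, which carry the $\ln k$ term and will be placed in clusters of size $(1+o(1))k$.

Fix an admissible measure, $k\ge16$, and an integer $1\le b\le L$. Put
$$t=\lceil k/b\rceil,\qquad p=\lceil k/L\rceil\le t .$$
We assume $n\ge2k$, since otherwise there is only one clustering. For the analysis, fix an optimal clustering $\mathcal O$ with sizes in $[k,2k-1]$. Then
$$k\sum_{C\in\mathcal O}d(C)\le OPT. \tag{2}$$

### 5.1 Plans, clusterings and their cost

**Definition 5.1** *A* hub *is a set of between $k$ and $5k$ records. A set is* large *if it has at least $2k$ records, and* small *otherwise. A* plan *consists of a family $\mathcal H$ of hubs, which may overlap, and a partition of the records outside the hubs into* pieces *of size at most $p$. Each piece $P$ is assigned a large hub $Z_P\in\mathcal H$ and an* anchor *$a_P\in Z_P$. The* price *of the plan is*
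$$108k\sum_{Z\in\mathcal H}d(Z)+\sum_P\Big((k+p)\,d(P+a_P)+12|P|\,d(Z_P)\Big). \tag{3}$$

**Lemma 5.2** *A plan can be converted in polynomial time into a $k$-anonymization whose loss is at most the price of the plan.*

**Proof.** We first build disjoint sets of size at least $k$, called *depots*. Process the hubs in nondecreasing order of cost. For each hub $Z$, apply the first rule that fits.

1. If $Z$ meets no depot, make $Z$ a depot.
2. If $Z$ meets a large depot, attach $Z$ to it.
3. If $Z$ is small, attach it to any depot that it meets.
4. Otherwise $Z$ is large and meets only small depots. If it meets just one, $F'$, replace $F'$ by $F'\cup Z$. If it meets several, choose two of them and replace them by their union.

In rules 1 and 4, attach $Z$ to the new depot. A new depot inherits the hubs of the depots that it replaces.

The depots remain disjoint and have size at most $7k$. A large depot never changes, and every large hub is attached to a large depot. By (1) and the processing order, a depot created at the step of $Z$ costs at most $3d(Z)$. Let $Z^+$ be the union of $Z$ and its depot immediately after the step of $Z$. It follows that $d(Z^+)\le4d(Z)$.

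The hubs of each final depot $F$ can be ordered so that consecutive sets $Z^+$ intersect. If $F$ arose from two small depots $F'$ and $F''$, list first the hubs inherited from $F'$, then those attached directly to $F$, and then those inherited from $F''$. The middle group is nonempty. In all other cases the sets $Z^+$ have a common record, and any order will do.

Regard each hub record outside the depots as a *trivial piece*, assigned to one hub that contains it. For each final depot $F$, list all its pieces in the order of their hubs. Cut the list into *batches*, closing a batch as soon as it has at least $k$ records. Each closed batch has fewer than $k+p$ records and becomes a cluster. The rest is handled as follows.

- If no unfinished batch remains, $F$ becomes a cluster.
- If one remains and $F$ is small, their union becomes a cluster.
- If one remains and $F$ is large, fill the batch to exactly $k$ records from $F$. At least $k$ records of $F$ are left, and they form another cluster.

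Every cluster that contains a batch has size at most $3k$. Every cluster that contains a nontrivial piece has size at most $k+p$, since such pieces belong to large depots.

The *span* of a batch is the interval of hubs from that of its first piece to that of its last. By (1), the cost of its cluster is at most
$$\sum_{Z\text{ in the span}}d(Z^+)+\sum_{\text{nontrivial }P\text{ in the batch}}d(P+a_P),$$
with an additional $d(F)$ if the batch is unfinished. We now count how often each term is paid.

The term $d(P+a_P)$ is paid by at most $k+p$ records. The term $d(F)$ is paid by at most $|F|+k\le8k$ records, which gives at most $24k\,d(Z)$ for the hub $Z$ that created $F$.

Finally, let $\lambda(Z)\le5k+\sum_{P:Z_P=Z}|P|$ be the number of records in all pieces assigned to $Z$. The batches whose span contains $Z$ are consecutive. All but the first and last of them are closed and consist only of pieces of $Z$. So there are at most $2+\lambda(Z)/k$ of them, and the total paid for $d(Z^+)$ is at most
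$$3k\cdot4d(Z)\Big(2+\frac{\lambda(Z)}k\Big)\le84k\,d(Z)+12d(Z)\sum_{P:Z_P=Z}|P| .$$
Adding these bounds gives (3). □

### 5.2 Hosts and a linear relaxation

Some records may lie in no cheap large set, and we cannot rely on large hubs to serve them. This section shows that they can be covered at low cost by other hubs.

**Lemma 5.3** *Let $v\in X\subseteq D$ and $1\le q\le\min\{2k,|X|\}$. In time $n^t\cdot\mathrm{poly}$ one can find a $q$-subset of $X$ containing $v$ whose cost is at most $2b$ times the minimum cost of such a set.*

**Proof.** Start with $Z=\{v\}$. While $|Z|<q$, add to $Z$ a set $S\subseteq X\setminus Z$ of size $\min\{t,q-|Z|\}$ that minimizes $d(S+v)$. An optimal set always contains a candidate $S$, so $d(S+v)$ is at most the optimal cost. There are at most $2b$ steps, and (1) applies. □

For each record $v$, use the lemma with $X=D$ to find a set $Z_v\ni v$ of size $2k$.

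Next construct disjoint $k$-sets, called *hosts*. While at least $k$ records remain, apply the lemma with $q=k$ to the remaining records, for every choice of $v$, and remove the cheapest set found. For each $v\in D$, let $K(v)$ be a host $K$ that minimizes $d(K+v)$.

Each $C\in\mathcal O$ meets some host. When the first such host was chosen, all of $C$ was available, so that host costs at most $2b\,d(C)$. By (1),
$$d(K(v)+v)\le3b\,d(C)\quad\text{and}\quad d(K(v)\cup C)\le4b\,d(C)\qquad(v\in C\in\mathcal O). \tag{4}$$

For each host $K$, consider the clusters $C\in\mathcal O$ in which every record has $K(v)=K$. If there are any, designate a cheapest one as *local*.

**Lemma 5.4** *If $C\in\mathcal O$ is not local, then $d(Z_v)\le16b^2d(C)$ for all $v\in C$.*

**Proof.** By Lemma 5.3, it suffices to find a large superset of $C$ of cost at most $8b\,d(C)$. If $K(u)\ne K(v)$ for some $u,v\in C$, take $C\cup K(u)\cup K(v)$. Otherwise all records of $C$ have the same host $K$, whose local cluster $C'\ne C$ satisfies $d(C')\le d(C)$. Then take $C\cup K\cup C'$. In both cases the bound follows from (1) and (4). □

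For each $t$-set $S\subseteq D$, fix some $v\in S$ and put $\widehat S=S\cup Z_v$. This is a large hub. Consider the following linear program in nonnegative variables:
$$\begin{aligned}
\text{minimize}\quad&\sum_{K}\sum_{j=1}^r z_{K,j}+\sum_{|S|=t}d(\widehat S)\,x_S\\
\text{subject to}\quad&y_v+\sum_{S\ni v}x_S\ge1&&\text{for all }v,\\
&\sum_{v:K(v)=K}y_v\le2k&&\text{for all hosts }K,\\
&z_{K(v),j}\ge d_j(K(v)+v)\,y_v&&\text{for all }v,j.
\end{aligned} \tag{5}$$

**Lemma 5.5** *The value of (5) is at most $34b^3\,OPT/k$.*

**Proof.** For a local cluster $C$ with host $K$, set $y_v=1$ on $C$ and $z_{K,j}=d_j(K\cup C)$. This costs at most $4b\,d(C)$. Cover every other cluster $C$ by at most $2b$ of its $t$-subsets, and set $x_S=1$ for those. Each has $d(\widehat S)\le17b^2d(C)$ by Lemma 5.4. Set all other variables to zero. The solution is feasible because each host has at most one local cluster. Now apply (2). □

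### 5.3 The approximation algorithm

We describe a randomized algorithm with a small sample space, and then try all its random choices. It uses threshold rounding in the style of [LV92], pairwise independent sampling [Lub86], and the greedy covering rule [Chv79].

**Phase 1: Choosing the hubs.**

1. Solve (5). With $y$ and $z$ fixed, only $n$ constraints involve $x$. We may therefore take an optimal $x\le1$ with at most $n$ positive coordinates $x_{S_1},x_{S_2},\dots$.
2. Call $v$ *narrow* if $y_v\ge1/2$, and *wide* otherwise. Let $Y_K$ be the set of narrow records with $K(v)=K$. Whenever $Y_K\ne\emptyset$, take $K\cup Y_K$ as a hub. It is a hub because $|Y_K|\le4k$.
3. Fix a prime $q\in[4n,8n]$, and perform $\lceil5\ln L\rceil$ independent rounds. In each round choose $\alpha,\beta\in\mathbb Z_q$ uniformly, and take $\widehat S_i$ as a hub whenever $(\alpha i+\beta)\bmod q<\lfloor qx_{S_i}\rfloor$.

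Let $\mathcal H_0$ be the resulting family, and let $U$ be the set of records outside its hubs.

**Phase 2: Covering the remaining records.** A *move* covers a nonempty set $P\subseteq U$ of at most $p$ records that are still uncovered. There are two kinds of moves.

- Make $P$ a piece, with an anchor $a$ in a large hub $Z\in\mathcal H_0$. The charge is $(k+p)d(P+a)+12|P|d(Z)$.
- Create the hub $P\cup K(v)$, for some $v\in P$. The charge is $108k\,d(P\cup K(v))$.

Until $U$ is covered, perform a move with the least charge per record of $P$.

**Phase 3: Forming the clusters.** Remove from the pieces all records that lie in newly created hubs. The result is a plan. Convert it by Lemma 5.2.

**Theorem 5.6** *Assume that the collections $\overline A_j$ are proper and the measure is admissible. For $k\ge16$ and every integer $1\le b\le\ln k$, a $k$-anonymization with loss at most*
$$\big(\ln k+O(b^3\ln\ln k)\big)\cdot OPT$$
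*can be computed deterministically in time $n^{k/b+O(\ln\ln k)}\cdot\mathrm{poly}$. The implied constants are absolute.*

**Proof.** We begin with Phase 1. By (1), whenever $Y_K\neq\emptyset$,
$$d_j(K\cup Y_K)=\max_{v\in Y_K}d_j(K+v)\le2z_{K,j}.$$
In each round $\widehat S$ is taken with probability at most $x_S$. Hence Lemma 5.5 gives
$$k\,\mathbb E\sum_{Z\in\mathcal H_0}d(Z)=O(b^3\ln L)\cdot OPT. \tag{6}$$

Fix a wide record $v$, and count the sets $S_i\ni v$ selected in one round. The count has mean $\mu\ge1/2-n/q\ge1/4$. By pairwise independence its variance is at most $\mu$. So it is positive with probability at least $\mu^2/(\mu^2+\mu)\ge1/5$. Consequently, the hubs of step 3 miss $v$ with probability at most $1/L$.

For $C\in\mathcal O$, let $u_C=|C\cap U|$, and let $A_C$ be the set of records of $C$ that lie in large hubs of $\mathcal H_0$. All records of $U$ are wide, so $\mathbb E\,u_C\le2k/L\le2p$. Call $C$ *good* if $u_C\le|A_C|$. If $C$ is not good, then step 3 missed more than half of its wide records. By Markov's inequality this has probability at most $2/L$.

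We turn to Phase 2. Divide the charge of each move equally among the records of its set $P$. We bound the total share of each $C\in\mathcal O$ with $u_C>0$, using
$$\sum_{i=1}^{u_C}\frac1{\min\{i,p\}}\le1+L+\frac{u_C}p\le4L. \tag{7}$$

Suppose that $C$ is good. For $a\in A_C$, let $\theta(a)$ be the least cost of a large hub of $\mathcal H_0$ that contains $a$. Choose $a^*\in A_C$ minimizing $\theta$. When $i$ records of $C\cap U$ are uncovered, we may make $\min\{i,p\}$ of them a piece anchored at $a^*$. The move actually performed therefore charges each of its records at most
$$\frac{(k+p)\,d(C)}{\min\{i,p\}}+12\theta(a^*).$$
The $i$th last record of $C\cap U$ to be covered is covered when at least $i$ such records remain. By (7) and $u_C\le|A_C|$, the share of $C$ is at most
$$(k+p)\Big(1+L+\frac{u_C}p\Big)d(C)+12\sum_{a\in A_C}\theta(a). \tag{8}$$

If $C$ is not good, compare instead with a move of the second kind. By (4), such a move with $P\subseteq C$ has charge at most $432bk\,d(C)$. By (7), the share of $C$ is then $O(bkL)\,d(C)$. This case contributes $O(bk)\,d(C)$ to the expectation.

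The last terms in (8) sum to at most $60k\sum_{Z\in\mathcal H_0}d(Z)$, because a hub has at most $5k$ records. Thus the expected price of the plan is at most
$$168k\,\mathbb E\sum_{Z\in\mathcal H_0}d(Z)+\big((k+p)(L+3)+O(bk)\big)\sum_{C\in\mathcal O}d(C).$$
We have $(k+p)(L+3)=k(L+O(1))$. By (2), (6) and Lemma 5.2, the expected loss is at most $(L+O(b^3\ln L))\,OPT$.

There are $q^{2\lceil5\ln L\rceil}=n^{O(\ln\ln k)}$ random choices. We try them all and keep the best clustering. The dual of (5) has polynomially many variables, and its constraints can be checked by enumeration. So the ellipsoid method solves (5) in time $n^t\cdot\mathrm{poly}$. The hosts, the sets $Z_v$ and each run of Phases 2 and 3 obey the same time bound. □

Theorem 4.1 and the case $b=1$ of Theorem 5.6 give the following.

**Corollary 5.7** *Assume $\mathrm P\ne\mathrm{NP}$. For large fixed $k$, the best polynomial-time approximation ratio for $k$-anonymization with proper collections and admissible measures is $\ln k\pm O(\ln\ln k)$. The same is true of minimizing the number of suppressed entries in a binary table.*

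## 6 Conclusions

For proper collections and admissible measures, we lowered the ratio of Gionis and Tassa from $2\ln k+O(1)$ to $\ln k+O(\ln\ln k)$, and showed that the leading term is optimal unless $\mathrm P=\mathrm{NP}$. That leading term can be achieved with an exponent of $n$ that is sublinear in $k$.

Three questions remain. The first is the true order of the second term in the ratio. The second is the smallest exponent of $n$ that allows the ratio $(1+o(1))\ln k$. The third is the approximability of the non-uniform entropy measure, for which we proved only the lower bound.

## 7 Appendix: Proof of Theorem 4.1

Here $k$ is a sufficiently large constant, and the notation of Section 5 is no longer in force. We use Shearer's inequality [CGFS86] in the following form. If $Y$ is a random vector with finite range, and $K$ is an independent random set of coordinates that contains each coordinate with probability $\theta$, then $\mathbb E_KH(Y_K)\ge\theta H(Y)$. Entropies are in bits.

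### 7.1 A weighted covering problem

Feige et al. [FHKS02] proved that, for some $\varepsilon_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs $G=(V,E)$ (*yes-instances*) from 5-regular graphs in which every 3-coloring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic (*no-instances*).

We may assume that $G$ is simple. Indeed, after deleting duplicate edges, regularity can be restored by repeating the following at most five times: take two copies of the graph, and join each vertex of degree below 5 to its twin. This preserves 3-colorability and changes $\varepsilon_0$ by a constant factor.

For an integer $\ell$, let $\mathcal U=E^\ell$ be the set of *questions* and $\mathcal V=V^\ell$ the set of *sites*. Write $v\in N(u)$ and $u\in N(v)$ if $v_i$ is an endpoint of $u_i$ for all $i$. Then
$$|N(u)|=2^\ell,\qquad|N(v)|=5^\ell,\qquad|\mathcal U|=(5/2)^\ell|\mathcal V|.$$
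A label of a site is an element of $\{1,2,3\}^\ell$. A label $\sigma$ of a question $u$ properly colors each edge $u_i$ separately, so there are $6^\ell$ such labels. It induces a label $\sigma|_v$ on each $v\in N(u)$.

By the parallel repetition theorem [Raz98], there is a constant $\alpha>0$ with the following property (see also [CKN17, Section 2]). In a no-instance, every labeling of the questions and sites is consistent on at most a $2^{-\alpha\ell}$ fraction of the adjacent pairs $(u,v)$. We take the least $\ell$ with
$$2^{-\alpha\ell}<2^{-21}L^{-32}. \tag{9}$$
Then $\ell=O(\ln L)$. Define
$$m=486^\ell,\quad\Lambda=\lceil mL^2\rceil,\quad\Theta=2\cdot4^\ell m\Lambda^3,\quad s=\frac kL,\quad W=\frac{s}{6m+4\cdot3^\ell\Theta L}.$$
The first three numbers are $L^{O(1)}$. Hence $m\le k$, $1\le W\le k$, and
$$\ln W=\ln k-O(\ln\ln k). \tag{10}$$

An *option* is a pair $q=(u,\sigma)$ of a question and one of its labels. An *element* is a pair $e=(v,\omega)$ of a site and a map $\omega:\{1,2,3\}^\ell\to N(v)$. Each site has $\Omega=5^{\ell3^\ell}$ elements. Write $q\in e$ if $u\in N(v)$ and $\omega(\sigma|_v)=u$. Each element has exactly $\Delta=6^\ell$ options, and at a given site they determine $\omega$.

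For $X\subseteq N(u)$, put $\mu(X)=|X|/2^\ell$ and
$$\gamma(X)=9^{-\ell}\,\big|\{w\in\mathcal U:N(w)\cap X\ne\emptyset\}\big|.$$
The function $\gamma$ is subadditive. Each edge of $G$ meets nine edges, itself included, so $\gamma(N(u))=1$. We claim that
$$\gamma(X)\ge\mu(X)^{8/9}. \tag{11}$$
Let $X\neq\emptyset$, and choose $w$ uniformly among the questions for which $N(w)$ meets $N(u)$. The set $K=\{i:w_i\ne u_i\}$ contains each coordinate with probability $8/9$. Given $K$, the set $N(w)\cap N(u)$ fixes the coordinates in $K$ to uniformly random endpoints. So $\gamma(X)=\mathbb E\,[\,|X_K|2^{-|K|}]$, where $X_K$ is the projection of $X$. Shearer's inequality gives $\mathbb E\log_2|X_K|\ge\frac89\log_2|X|$, and (11) follows by Jensen's inequality.

A *selection* assigns a set $X_q\subseteq N(u)$ to every option $q=(u,\sigma)$. Its *value* is
$$\frac1{|\mathcal U|}\sum_q\gamma(X_q)+W\cdot\mathbb E_{e=(v,\omega)}\prod_{q\in e}\mathbf 1[v\notin X_q].$$

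**Lemma 7.1** *In a no-instance, every selection has value at least $\ln W-2$.*

**Proof.** We may assume that the value is at most $L$. Let $y_{v,\beta}$ be the fraction of questions $u\in N(v)$ that have a label $\sigma$ with $v\in X_{u,\sigma}$ and $\sigma|_v=\beta$. Call $v$ *popular* if $y_{v,\beta}>1/L$ for some $\beta=\beta_v$. We first show that at most a $1/L$ fraction of the sites are popular.

Suppose otherwise. Then for more than an $L^{-2}$ fraction of the adjacent pairs $(u,v)$, the site $v$ is popular and some $\sigma$ satisfies $v\in X_{u,\sigma}$ and $\sigma|_v=\beta_v$.

Put $\theta=(4L^3)^{-9}$. Let the *list* of $u$ consist of the labels $\sigma$ with $\mu(X_{u,\sigma})\ge\theta$. By (11), unlisted labels satisfy $\mu\le\theta^{1/9}\gamma$. They therefore account for at most a $\theta^{1/9}L=1/(4L^2)$ fraction of the pairs. The mean length of a list is at most $L/\theta$. So lists longer than $4L^3/\theta$ account for at most another $1/(4L^2)$ fraction.

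Label each popular site by $\beta_v$, and each question with a nonempty list by a random member of that list. The expected fraction of consistent pairs is at least
$$\frac1{2L^2}\cdot\frac{\theta}{4L^3}=2^{-21}L^{-32},$$
which contradicts (9).

Since $\gamma\ge\mu$, and the values $\omega(\beta)$ of a random $\omega$ are independent, the value of the selection is at least
$$\mathbb E_v\Big[\sum_\beta y_{v,\beta}+W\prod_\beta(1-y_{v,\beta})\Big].$$
For a site that is not popular, put $z=(1+1/L)\sum_\beta y_{v,\beta}$. As $\ln(1-y)\ge-y-y^2$ on $[0,1/2]$, the bracket is at least
$$\frac{z+We^{-z}}{1+1/L}\ge\frac{\ln W}{1+1/L}.$$
Hence the value is at least $\frac{1-1/L}{1+1/L}\ln W\ge\ln W-2$. □

We now assign classes to the options. Two distinct questions $u,u'$ *conflict* if some $N(w)$ meets both $N(u)$ and $N(u')$. A question has fewer than $81^\ell$ conflicts, so we can greedily color the questions with $81^\ell$ colors, giving conflicting questions different colors. Number the labels of each question from 1 to $6^\ell$. The *class* $\chi(u,\sigma)\in\mathbb Z_m$ encodes the color of $u$ and the number of $\sigma$. Thus:

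(∗) For each $w$, the options $(u,\sigma)$ with $N(u)\cap N(w)\ne\emptyset$ have distinct classes.

A *type* is a $\Delta$-subset of $\mathbb Z_m$. The type of an element $e$ is $\{\chi(q):q\in e\}$. By (∗), the elements of one site have $\Omega$ distinct types.

### 7.2 A finite gadget

Consider the grid $\mathbb Z_m^M$. A *line* is a set of $m$ points obtained by varying one coordinate, its *direction*. The *class* of a point is the sum of its coordinates. Each class has $P=m^{M-1}$ points, and there are $MP$ lines. A line $\lambda$ has exactly one point $\lambda_i$ in each class $i$.

For a set $B$ of points, let $\tau_B(x)$ be the fraction of the $M$ lines through $x$ whose other points all lie in $B$. Put $J=2^\ell\Omega$ and $\kappa=W(5/2)^\ell/\Omega$.

**Lemma 7.2** *There exist $\delta\in(0,1)$, $M\ge2$, a set of* active *points, and a set $\mathcal E$ of pairs $(I,\lambda)$, all depending only on $k$, with the following properties. In each pair, $I$ is a type and $\lambda$ is a line with $\lambda_i$ active for all $i\in I$. Put $Q=\delta P$, and let $\nu$ equal $1/\delta$ on active points and $0$ elsewhere.*

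*(a) Each class has at most $(1+1/L)Q$ active points. Each type occurs in at most $2sQ/\Omega$ pairs.*

*(b) If $(I,\lambda)\in\mathcal E$ and $i\notin I$, then $\lambda_i$ lies on the line of no other pair. In particular, different pairs have different lines.*

*(c) Let $\mathcal I$ be a family of $\Omega$ types and $A$ a set of active points. The number of pairs $(I,\lambda)\in\mathcal E$ with $I\in\mathcal I$ and $\lambda_i\notin A$ for all $i\in I$ is at least*
$$\frac{sQ}2\,\mathbb E_{I\in\mathcal I}\,\mathbb E_\lambda\prod_{i\in I}\nu(\lambda_i)\mathbf 1[\lambda_i\notin A]\;-\;3mQ,$$
*where $\lambda$ is uniform over all lines of the grid.*

*(d) Let $B_1,\dots,B_J$ be sets of points, and let $\psi:[0,1]^J\to[0,1]$ be $\kappa\delta^{-\Delta}$-Lipschitz in the 1-norm. For $x$ uniform in any one class,*
$$\big|\mathbb E_x\,(\nu(x)-1)\,\psi(\tau_{B_1}(x),\dots,\tau_{B_J}(x))\big|\le6^{-\ell}.$$

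**Proof.** We fix a small $\delta$ and then let $M\to\infty$. Make each point active independently with probability $\delta$. Then sample each pair $(I,\lambda)$ whose points $\lambda_i$, $i\in I$, are active, independently with probability
$$\pi=\frac{s\,\delta^{1-\Delta}}{M\Omega}.$$
Obtain $\mathcal E$ by deleting all sampled pairs that violate (b). The last sentence of (b) holds because $\Delta<m$.

*Deletions.* Suppose that two different lines $\lambda,\lambda'$ meet at $\lambda_i$, where $i\notin I$. Sampling both $(I,\lambda)$ and $(I',\lambda')$ then requires $2\Delta$ distinct points to be active. Counting also the case $\lambda=\lambda'$, the expected number of deletions is at most
$$\binom m\Delta^2\pi^2\big(mM^2P\,\delta^{2\Delta}+MP\big)=\binom m\Delta^2\frac{ms^2}{\Omega^2}\,\delta Q+o(Q).$$
Fix $\delta$ so that the first term on the right is at most $Q/4$. For large $M$, at most $Q$ pairs are deleted with probability at least $1/2$. Each remaining requirement will fail with probability $o(1)$.

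*Property (a).* The first assertion follows from Chebyshev's inequality. The number of sampled pairs of a given type has mean $sQ/\Omega$. Disjoint lines contribute independently, so its variance is at most $sQ/\Omega+mM^2P\pi^2=O(P)$. Chebyshev's inequality applies again.

*Property (c).* Condition on a set of active points satisfying (a). For fixed $\mathcal I$ and $A$, the number $Z$ of relevant sampled pairs is a sum of independent indicators. Its mean $\bar Z$ is twice the first term in (c). Since $\mathbb E\,e^{-Z}\le e^{-\bar Z/2}$, we have
$$\Pr[Z\le\bar Z/2-2mQ]\le e^{-2mQ}.$$
There are at most $2^{2mQ}$ sets $A$, and the number of families $\mathcal I$ does not depend on $M$. A union bound, with an allowance of $Q$ for deletions, gives (c).

*Property (d).* We approximate each $\tau_B$ using a small sample of $B$, much like the fingerprints of the container method [BMS15, ST15]. Fix a class, put $\eta=6^{-\ell}$, and fix $\zeta\in(0,1/6)$ such that $JmH_2(3\zeta)<\delta^2\eta^2/9$, where $H_2$ is the binary entropy function.

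Form $B'\subseteq B$ by keeping each point independently with probability $\zeta$. The lines through $x$ are disjoint apart from $x$. Hence $\zeta^{1-m}\tau_{B'}(x)$ has mean $\tau_B(x)$ and variance at most $\zeta^{1-m}/M$. By Markov's inequality, some $B'$ of size at most $3\zeta mP$ satisfies
$$\mathbb E_x\big|\min\{1,\zeta^{1-m}\tau_{B'}(x)\}-\tau_B(x)\big|\le3\sqrt{\zeta^{1-m}/M}=o(1).$$
So a family of at most $2^{H_2(3\zeta)mP}$ functions approximates every $\tau_B$. This family does not depend on the active set.

The permitted functions $\psi$ have a finite $(\delta\eta/3)$-net in the supremum norm, independent of $M$. Fix a member of the net and $J$ approximating functions. By Hoeffding's inequality, the corresponding expression in (d) exceeds $\eta/3$ with probability at most $2\exp(-2\delta^2\eta^2P/9)$. By the choice of $\zeta$, the union bound over all such choices is $o(1)$. Since $|\nu-1|\le1/\delta$, passing to arbitrary $\psi$ and $B_1,\dots,B_J$ adds at most $\eta/3+o(1)$. □

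As $k$ is fixed, the gadget is a finite object that can be built into a deterministic reduction.

### 7.3 The database

For $O\subseteq\{1,\dots,M\}$, an *$O$-subcube* is obtained by fixing all coordinates outside $O$. For $\xi\in\{1,\dots,\Lambda\}^M$, let $O(\xi)=\{j:\xi_j=1\}$.

- There is a *main record* $(v,\lambda)$ whenever $(I,\lambda)\in\mathcal E$ and $I$ is the type of an element of the site $v$.
- There is a column $(w,\xi,F)$ for each question $w$, each $\xi$, and each $O(\xi)$-subcube $F$.
- The entry of $(v,\lambda)$ in this column is 1 if $v\in N(w)$ and $\lambda\subseteq F$. Otherwise it is 0.

By Lemma 7.2(a), the number $n_0$ of main records is at most $2sQ|\mathcal V|$.

We also add *fillers*. Start with $k(n_0+1)$ copies of the zero vector, of the all-ones vector, and of each unit vector. Add unit vectors until all columns have equally many ones. Then add zero vectors or all-ones vectors until every column is balanced. The whole construction takes polynomial time.

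From now on, $O$ contains each coordinate independently with probability $1/\Lambda$. For a set $T$ of main records, let $\varphi(T)$ be the expected number of $O$-subcubes that contain the line of some record of $T$. Let $T_w$ consist of the records of $T$ whose site is in $N(w)$. Put
$$f(T)=9^{-\ell}\sum_w\varphi(T_w),\qquad\Gamma=9^\ell\Lambda^M.$$
Then $\Gamma f(T)$ is exactly the number of columns in which some record of $T$ has a 1. Define $\Phi$ by
$$OPT=\Phi\cdot k\,\Gamma\,|\mathcal U|\,Q .$$

**Lemma 7.3** *In a yes-instance, $\Phi\le1+3/L$.*

**Proof.** A proper 3-coloring gives consistent labels $\sigma_u$ and $\beta_v$. Consider a main record $(v,\lambda)$ arising from an element $e=(v,\omega)$. For $u=\omega(\beta_v)$ we have $(u,\sigma_u)\in e$. So the point $x$ of $\lambda$ in class $\chi(u,\sigma_u)$ is active. Assign the record to $(u,x)$.

At most $(1+1/L)|\mathcal U|Q$ pairs $(u,x)$ are used. Split the records of each pair into as few groups of size at most $k$ as possible. The number of groups is at most
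$$(1+1/L)|\mathcal U|Q+n_0/k\le(1+3/L)|\mathcal U|Q .$$
In each group $T$, all lines pass through one point and all sites lie in one $N(u)$. Hence $f(T)\le1$. Fill each group to size $k$ with zero vectors, at a loss of at most $k\Gamma$. The remaining fillers form clusters of identical records. □

### 7.4 The structure of an arbitrary cluster

**Lemma 7.4** *A cluster whose set of main records is $T$ has at least $(1-1/\Lambda)\Gamma f(T)$ nonconstant columns.*

**Proof.** Assume $T\ne\emptyset$. Each main record has $5^\ell\Lambda^{M-1}$ ones. This is at least $\Lambda$, and at most a $1/\Lambda$ fraction of all columns. If the cluster contains an all-ones filler, every zero of a main record gives a nonconstant column, and we are done.

Otherwise it suffices to show that at most $\Gamma f(T)/\Lambda$ columns equal 1 throughout the cluster. If the cluster contains a zero or unit filler, there is at most one such column.

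It remains to treat a cluster with no fillers and at least one such column. All its sites lie in one $N(w)$. Since $k>2^\ell$, two of its records share a site, and so have different lines. A subcube containing both lines must have two specified coordinates in $O$. These two records therefore share at most $5^\ell\Lambda^{M-2}\le\Gamma f(T)/\Lambda$ ones. □

Call a pair $(v,x)$ of a site and a point *heavy in $T$* if at least $\Lambda^2$ records $(v,\lambda)\in T$ have $x\in\lambda$. A record $(v,\lambda)\in T$ is *loose* if no $(v,x)$ with $x\in\lambda$ is heavy in $T$. For an option $q=(u,\sigma)$ and a point $x$ of class $\chi(q)$, put
$$X^T_q(x)=\{v\in N(u):(v,x)\text{ is heavy in }T\}.$$

**Lemma 7.5** *If $|T|\le2k$, then $\sum_{q,x}\gamma(X_q^T(x))\le f(T)/(1-1/L)$, and $T$ has at most $\Theta f(T)$ loose records.*

**Proof.** Let $Y$ be a nonempty set of at most $2km$ points. Call a point of $Y$ *crowded* if its $O$-subcube contains another point of $Y$. Let $y$ be uniform in $Y$. For fixed $O$, the fraction of crowded points is at most $H(y\mid y_{O^c})$. By Shearer's inequality, the mean of this entropy over $O$ is at most $(\log_2|Y|)/\Lambda$. Since $\log_2(2km)\le4L$,
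$$\mathbb E\,[\text{number of crowded points of }Y]\le\frac{4|Y|}{mL}. \tag{12}$$

Let $Y_w$ be the set of points $x$ such that $(v,x)$ is heavy for some $v\in N(w)$. Each such point lies on at least $\Lambda^2$ lines of $T_w$, with distinct directions. Its $O$-subcube contains one of them with probability at least $1-e^{-\Lambda}$. Points that are not crowded lie in different subcubes, so (12) gives
$$\varphi(T_w)\ge\Big(1-e^{-\Lambda}-\frac4{mL}\Big)|Y_w|\ge\Big(1-\frac1L\Big)|Y_w| .$$
By (∗), for given $w$ and $x$, at most one option $q$ of the class of $x$ has $X_q^T(x)\cap N(w)\ne\emptyset$. If there is one, then $x\in Y_w$. Hence $\sum_{q,x}\gamma(X^T_q(x))\le9^{-\ell}\sum_w|Y_w|$, which proves the first claim.

For the second claim, let $T^v$ be the set of loose records at the site $v$. Each point lies on fewer than $\Lambda^2$ of their lines. We can therefore greedily choose $a\ge|T^v|/(m\Lambda^2)$ pairwise disjoint lines among them. Let $Y$ be the set of their $ma$ points.

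Consider a chosen line $\lambda$ with direction $j$. Suppose that $j\in O$ and that the subcube containing $\lambda$ contains another chosen line. Then some point of $\lambda$ is crowded with respect to $O\setminus\{j\}$. This last event is independent of whether $j\in O$, and it implies that the same point is crowded with respect to $O$. Count the subcubes that contain exactly one chosen line. By (12),
$$\varphi(T^v)\ge\frac1\Lambda\Big(a-\frac{4a}L\Big)\ge\frac{a}{2\Lambda}\ge\frac{|T^v|}{2m\Lambda^3}.$$
Finally, $\varphi(T_w)\ge2^{-\ell}\sum_{v\in N(w)}\varphi(T^v)$. Summing over $w$ gives
$$f(T)\ge(5/18)^\ell\sum_v\varphi(T^v)\ge\frac1\Theta\sum_v|T^v| .$$
□

### 7.5 From a clustering to a selection

**Lemma 7.6** *In a no-instance, $\Phi\ge\ln W-7$.*

**Proof.** We may assume $\Phi\le L$. Take an optimal clustering with sizes in $[k,2k-1]$, and let $T$ range over the sets of main records of its clusters. By Lemma 7.4,
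$$\sum_Tf(T)\le\frac{\Phi\,|\mathcal U|\,Q}{1-1/L}\le2L\,|\mathcal U|\,Q. \tag{13}$$

For each option $q$, put $X_q(x)=\bigcup_TX_q^T(x)$ and $\nu_q=\nu$. Consider
$$\Psi=\frac1{|\mathcal U|}\sum_q\mathbb E_x\,\nu_q(x)\gamma(X_q(x))+W\,\mathbb E_{e=(v,\omega)}\,\mathbb E_\lambda\prod_{q\in e}\nu_q(\lambda_{\chi(q)})\,\mathbf 1\big[v\notin X_q(\lambda_{\chi(q)})\big],$$
where $x$ is uniform in class $\chi(q)$ and $\lambda$ is a uniform line.

*The initial value of $\Psi$.* By the subadditivity of $\gamma$, Lemma 7.5 and (13), the first term is at most $\Phi/(1-1/L)^2\le\Phi+3$.

Write the second term as $W\,\mathbb E_v\rho_v$. Let $A_v$ be the set of points $x$ for which $(v,x)$ is heavy in some $T$. By Lemma 7.2(b), these points are active. By the same property, a record $(v,\lambda)$ of type $I$ is loose in its cluster whenever $\lambda_i\notin A_v$ for all $i\in I$. So Lemma 7.2(c) shows that the site $v$ has at least $sQ\rho_v/2-3mQ$ loose records.

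By Lemma 7.5 and (13), there are at most $2\Theta L|\mathcal U|Q$ loose records in all. Therefore
$$\mathbb E_v\rho_v\le\frac{6m+4\cdot3^\ell\Theta L}{s}=\frac1W ,$$
and initially $\Psi\le\Phi+4$.

*Removing the weights.* We treat the options one at a time, replacing $\nu_q$ by the constant 1 and redefining $X_q(\cdot)$.

Let $q=(u,\sigma)$ be the current option. It belongs to at most $J$ elements. For each such element $e$, let $c_e(x)$ be the average, over the lines through $x$, of the product of the factors of the other options of $e$. Those options have distinct classes, all different from $\chi(q)$. Each factor is an indicator multiplied by $1$ or by $1/\delta$. Hence $c_e=\delta^{-t_e}\tau_{B_e}$ for some integer $0\le t_e<\Delta$ and some set $B_e$ of points. (In the unconstrained classes, $B_e$ contains all points.)

The terms of $\Psi$ that involve $q$ add up to $|\mathcal U|^{-1}\,\mathbb E_x\,\nu(x)\,G_x(X_q(x))$, where
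$$G_x(X)=\gamma(X)+\kappa\sum_{e=(v,\omega)\ni q}\mathbf 1[v\notin X]\,c_e(x).$$
Let $g(x)=\min_{X\subseteq N(u)}G_x(X)$. It lies in $[0,1]$, because $G_x(N(u))=1$. It is also a $\kappa\delta^{-\Delta}$-Lipschitz function of the numbers $\tau_{B_e}(x)$. By Lemma 7.2(d),
$$\mathbb E_x\,g(x)\le\mathbb E_x\,\nu(x)g(x)+6^{-\ell}\le\mathbb E_x\,\nu(x)G_x(X_q(x))+6^{-\ell}.$$
Set $\nu_q=1$, and redefine $X_q(x)$ as a minimizer of $G_x$. This increases $\Psi$ by at most $6^{-\ell}/|\mathcal U|$.

There are $6^\ell|\mathcal U|$ options, so at the end $\Psi\le\Phi+5$ and all weights equal 1. At that stage $\Psi$ is the average, over all lines $\lambda$, of the value of the selection $\big(X_q(\lambda_{\chi(q)})\big)_q$. Lemma 7.1 gives $\Psi\ge\ln W-2$, and the lemma follows. □

By Lemmas 7.3 and 7.6, an approximation ratio below $(\ln W-7)/(1+3/L)$ distinguishes yes-instances from no-instances. By (10), this quantity is $\ln k-O(\ln\ln k)$. This proves Theorem 4.1. □
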